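# Max Weight Learning Without Exploration: Stale Weights and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neely's 2-stage queueing model, in which each first-stage option reveals a random outcome with an unknown distribution. His learning algorithm reserves a fraction of the slots for exploration. We show that, under the same boundedness and slackness assumptions, exploration can be removed. The controller keeps an exponentially weighted average of each option's past max-weight values and always picks the smallest. It never re-evaluates old samples with current backlogs. With window $t^{\beta_1}$ and penalty weight $t^{\beta_2}$, where $0<\beta_1,\beta_2<1$, this rule makes all queues mean rate stable and meets all time average constraints. It is cost optimal on every system with non-negative optimal cost if and only if $\beta_1+\beta_2>1$. When the optimal cost is bounded below by a positive constant, we determine the exact worst-case convergence exponent, whose best value is $1/4$. Both sign conditions can be met by adding a known constant to the cost.

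## I. Introduction

A controller operates a system of queues in slotted time and acts twice on each slot. It first picks one of $K$ options. This reveals a random outcome, whose distribution depends on the option and is unknown. It then picks a second action, which determines the arrivals, the service, and a vector of penalties. It seeks to minimize a convex function of the time average penalties, subject to linear constraints and queue stability. Neely [1] introduced this model for problems such as channel measurement and diversity routing.

The algorithm of [1] estimates one number per option, the expected *max-weight functional*, by a moving average. Two features of that design motivate this paper.

- **Only exploration slots supply samples.** Using all samples would create an inspection paradox: an option tends to be abandoned just after bad outcomes, so its stored samples are biased against it.
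- **The samples may be stale.** "Approach 1" re-evaluates old outcomes with the current backlogs. "Approach 2" reuses the values computed when the outcomes occurred. The second approach is offered to save computation, and its staleness is treated as an error term.

What happens if the controller uses all samples, keeps the stale values, and never explores? One expects it to lock onto a bad option, and with Approach 1 it can. We show that staleness prevents this. A bad option drives up the backlogs, and with them its own recorded values. The values recorded for the other options stay fixed, so those options are eventually tried again. A growing penalty weight does the same for a positive cost.

We analyze Approach 2 with its moving average in recursive, exponentially weighted form. The window is $W(t)=(t+1)^{\beta_1}$ and the penalty weight is $V(t)=(t+1)^{\beta_2}$. Under boundedness and slackness assumptions we prove the following.

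1. For all $\beta_1,\beta_2\in(0,1)$, the queues are mean rate stable and the constraints hold.
2. The cost converges to the optimum $f^*$ on every system with $f^*\ge0$ if and only if $\beta_1+\beta_2>1$. The corresponding result in [1] gives convergence to the optimum subject to forced exploration.
3. Above this threshold, and for $f^*$ bounded below by a positive constant, the worst-case error after $t$ slots has order $t^{-r}$ up to a factor $\sqrt{\log t}$, where
$$r=\min\left\{\frac{\beta_1+\beta_2-1}{2},\ 1-\beta_1,\ 1-\beta_2\right\}.\tag{1}$$

The threshold comes from the inspection paradox. Each abandoned estimate is frozen just after it overshoots a rival. These overshoots can accumulate to order $t/W(t)$, and $V(t)$ must outgrow them.

Later work on learning in queues uses confidence bonuses [2], [3] or randomized bandit algorithms [4]. Greedy scheduling with empirical service rates succeeds for a single server, where work conservation supplies the samples [5]. It can be unstable with parallel servers [2], [5]. In bandit problems, greedy use of least-squares estimates succeeds under context diversity [6], and for finite reward structures its success is characterized by an identifiability condition [7]. We need no such structure. To our knowledge, no exploration-free rule was previously shown to solve the general problem of [1].

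Without queues and with constant $V$ and $W$, our recursion is the choice model of Sarin and Vahid [8], which favors the option with the best worst case. The underlying bias is also called the hot stove effect [9]. In such static problems, time-varying weights [10] or rising aspiration levels [11] can restore expected payoff maximization. The growth of $V(t)$ plays a similar role here, and acts like an implicit recency bonus [12]. The new difficulty is that the options are compared at *different* queue states, which the algorithm itself selected, while the optimum typically requires switching among them forever.

## II. The Max Weight Learning Problem

On slot $t\in\{0,1,\ldots\}$ the controller picks $k(t)\in\{1,\ldots,K\}$, where $K\ge2$. Given the past, the outcome $\omega(t)$ has the unknown distribution $F_{k(t)}$. The controller observes $\omega(t)$ and picks $I(t)\in\mathcal I$. Known bounded functions of $(k(t),\omega(t),I(t))$ give the arrivals $A_l(t)\ge0$, the service rates $\mu_l(t)\ge0$, and the penalties $x_m(t)\in[x_m^{min},x_m^{max}]$. The queues obey
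$$Q_l(t+1)=\max[Q_l(t)-\mu_l(t),0]+A_l(t).$$

Let $\overline x(t)=\frac1t\sum_{\tau<t}\mathbb E\,x(\tau)$. Given a convex function $f$ on $\mathbb R^M$, linear functions $h_n$ and constants $b_n$, the problem is:

$$\begin{aligned}
\text{Minimize: }&\ \limsup_{t\to\infty} f(\overline x(t))\\
\text{Subject to: }&\ \limsup_{t\to\infty} h_n(\overline x(t))\le b_n\ \text{ for all } n,\\
&\ \lim_{t\to\infty}\mathbb E\,Q_l(t)/t=0\ \text{ for all } l.
\end{aligned}$$

The last condition is *mean rate stability*, the notion used for exact optimization in [1].

### A. Auxiliary Variables and Virtual Queues

We use the reduction in [1]. Write $f(x)=l(x)+\tilde f(\tilde x)$, where $l$ is affine, $\tilde f$ is convex, and $\tilde x$ is a possibly empty sub-vector of $x$. For each entry of $\tilde x$, the controller also picks $\gamma_m(t)\in[x_m^{min}-1,x_m^{max}+1]$ at stage 2. Define
$$U_n(t+1)=\max[U_n(t)+h_n(x(t))-b_n,0],\qquad Z_m(t+1)=Z_m(t)+x_m(t)-\gamma_m(t).$$

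The vector $\Theta(t)=[Q(t);U(t);Z(t)]$ starts at $0$. It lies in the cone $\mathcal C$ of vectors whose $Q$ and $U$ entries are non-negative. Set
$$p(t)=l(x(t))+\tilde f(\gamma(t)),\qquad a(t)=[A(t)-\mu(t);\ h(x(t))-b;\ \tilde x(t)-\gamma(t)].$$

Norms are Euclidean. By boundedness, we can fix $D\ge1$ with three properties. First, $|p(t)|$, $\|a(t)\|$ and $\|\Theta(t+1)-\Theta(t)\|$ are at most $D$ for all actions and outcomes. Second, $\tilde f$ is $D$-Lipschitz on the range of $\gamma$. Third, squaring the queue equations gives
$$\tfrac12\|\Theta(t+1)\|^2-\tfrac12\|\Theta(t)\|^2\le D^2+\langle\Theta(t),a(t)\rangle.\tag{2}$$

The queue equations also give
$$\langle\lambda,a(t)\rangle\le\langle\lambda,\Theta(t+1)-\Theta(t)\rangle\quad\text{for all }\lambda\in\mathcal C.\tag{3}$$
Summing (3) over time, and using Jensen's inequality for $\tilde f$, we obtain
$$h_n(\overline x(t))-b_n\le\frac{\mathbb E\|\Theta(t)\|}{t},\qquad f(\overline x(t))\le\frac1t\sum_{\tau<t}\mathbb E\,p(\tau)+\frac{D\,\mathbb E\|\Theta(t)\|}{t}.\tag{4}$$

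### B. The Max-Weight Functional

For $V>0$ and $\Theta\in\mathcal C$, define
$$e_k(V,\Theta)=\mathbb E_{\omega\sim F_k}\Big\{\min_{I,\gamma}\big[Vp+\langle\Theta,a\rangle\big]\Big\},$$
where $p$ and $a$ are evaluated at $(k,\omega,I,\gamma)$. As in [1], we assume that the minimum is attained by a measurable choice. The function $e_k$ is $D$-Lipschitz in each argument.

*Assumption 1 (Slackness):* For some $\epsilon\in(0,1]$, a stationary randomized policy has $\mathbb E\{\mu_l-A_l\}\ge\epsilon$ for all $l$ and $b_n-h_n(\mathbb E\,x)\ge\epsilon$ for all $n$.

Let $\mathcal R$ be the closure of the set of one-slot means $(\mathbb E\,p,\mathbb E\,a)$ of stationary randomized policies. It is compact and convex. Define
$$f^*=\min\{p:\ (p,a)\in\mathcal R,\ \langle\lambda,a\rangle\le0\text{ for all }\lambda\in\mathcal C\}.$$
The next lemma collects standard duality facts.

**Lemma 1.** Under Assumption 1, for all $V>0$ and $\Theta\in\mathcal C$,
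$$\min_k e_k(V,\Theta)\le\min\{Vf^*,\ DV-\epsilon\|\Theta\|\}.\tag{5}$$
There is also a $\lambda^*\in\mathcal C$ with $\|\lambda^*\|\le2D/\epsilon$ such that every policy satisfies
$$\mathbb E\{p(t)+\langle\lambda^*,a(t)\rangle\}\ge f^*,\tag{6}$$
$$f(\overline x(t))\ge f^*-\frac{\langle\lambda^*_Q,\mathbb E\,Q(t)\rangle}{t}-\langle\lambda_U^*,h(\overline x(t))-b\rangle\ge f^*-\frac{2D\,\mathbb E\|\Theta(t)\|}{\epsilon t}.\tag{7}$$

*Proof:* Let $g(\lambda)=\min_k e_k(1,\lambda)=\min_{\mathcal R}[p+\langle\lambda,a\rangle]$. The minimax theorem gives $\sup_{\mathcal C}g=f^*$. The policy of Assumption 1, with $\gamma_m=\mathbb E\,x_m+\mathrm{sign}(\lambda_{Z,m})$, gives $g(\lambda)\le D-\epsilon\|\lambda\|$. Since $\min_ke_k(V,\Theta)=Vg(\Theta/V)$, this proves (5).

The function $g$ is continuous and $g(0)\ge-D$. It therefore has a maximizer $\lambda^*$ of norm at most $2D/\epsilon$, and (6) follows. For (7), apply (6) on each slot $\tau<t$ with $\gamma(\tau)$ replaced by the corresponding sub-vector of $\overline x(t)$. On averaging, the $Z$ terms cancel. Now use (3). ∎

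By (7), no feasible policy has limiting cost below $f^*$.

## III. Learning from Stale Max-Weight Values

### A. The Greedy Max-Weight Learning Algorithm

Fix $\beta_1,\beta_2\in(0,1)$, and let $W(t)=(t+1)^{\beta_1}$ and $V(t)=(t+1)^{\beta_2}$. Start with $\tilde e_k(0)=0$ for all $k$. On each slot do the following.

- **(Stage-1 Decision)** Choose the option $k(t)$ with the smallest $\tilde e_k(t)$. Ties go to the smallest index.
- **(Stage-2 Decision)** Observe $\omega(t)$, and choose $I(t)$ and $\gamma(t)$ to minimize
$$y(t)=V(t)p(t)+\langle\Theta(t),a(t)\rangle.$$
- **(Updates)** Update the queues. For $k=k(t)$, set
$$\tilde e_k(t+1)=\Big(1-\frac1{W(t)}\Big)\tilde e_k(t)+\frac{y(t)}{W(t)}.\tag{8}$$
Leave the other estimates unchanged.

The algorithm uses no randomization and does not need $D$, $\epsilon$, or a time horizon. The stored value $y(t)$ includes the terms involving $b$ and $\gamma$. These are common to all options on a single slot and are omitted from the functional in [1]. We keep them because we compare values from different slots.

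### B. The Performance Theorems

Define the error after $t\ge1$ slots as
$$\mathrm{Err}(t)=\max\Big\{|f(\overline x(t))-f^*|,\ \frac1t\max_{s\le t}\mathbb E\|\Theta(s)\|\Big\}.$$
By (4), this also bounds every constraint violation. Let $f^+=\max[f^*,0]$.

**Theorem 1 (Performance Without Exploration).** Suppose that Assumption 1 holds and the above algorithm is used.

(a) For all $\beta_1,\beta_2\in(0,1)$, we have $\mathbb E\|\Theta(t)\|/t\to0$. Hence all queues are mean rate stable and all time average constraints hold.

(b) If $\beta_1+\beta_2>1$, then $\limsup_t f(\overline x(t))\le f^+$. If also $f^*\ge0$, then $f(\overline x(t))\to f^*$.

(c) If $\beta_1+\beta_2>1$ and $f^*\ge f_0>0$, then, with $r$ as in (1),
$$\mathrm{Err}(t)\le c\,t^{-r}\sqrt{\log(t+1)}\quad\text{for all }t\ge1.$$
The constant $c$ depends only on $K,D,\epsilon,f_0,\beta_1,\beta_2$.

*Proof:* See Appendix B. ∎

The controller knows $f$ and the range of the penalties. It can therefore add a constant to $l$ so that $f\ge1$ on this range. This leaves the optimization problem unchanged and ensures that $f^*\ge1$.

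For the converse, let $\mathcal S$ be the class of systems with one queue, two options, no stage-2 choice, no side constraints, and a scalar penalty with $f(x)=x$. We also require that $D=4$ and $\epsilon=1$ are valid constants and that $f^*\ge1/2$. Theorem 1(c) holds uniformly on $\mathcal S$.

**Theorem 2 (The Threshold and the Exponent Are Exact).** Suppose that the above algorithm is used.

(a) If $\beta_1+\beta_2\le1$, some system in $\mathcal S$ has $\liminf_t f(\overline x(t))>f^*$.

(b) If $\beta_1+\beta_2>1$, there is a $c'>0$ such that, for each sufficiently large $t$, some system in $\mathcal S$ has $\mathrm{Err}(t)\ge c't^{-r}$. This system may depend on $t$.

*Proof:* See Appendix C. ∎

*Remark 1 (Rates):* The largest value of $r$ is $1/4$, attained only at $\beta_1=\beta_2=3/4$. With exploration probability $\theta$, the bounds in Theorems 1 and 3 of [1] give an error of order $\theta+W^{-1/2}+W/(\theta V)+V/t$. This is $t^{-1/5}$ at best. Confidence bonuses give the faster rate $\tilde O(t^{-1/2})$ in one-stage versions of the problem [13], and the algorithms of [1]–[3] can give finite average backlog. We claim neither property for the greedy rule.

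*Remark 2 (Current backlogs fail):* Take one queue with two arrivals per slot and no cost. Option 1 serves four packets with probability $3/4$, and none otherwise. Option 2 always serves one. Sample each option once, and then act greedily with the samples re-evaluated at the current backlog, as in Approach 1.

With probability $1/4$ the sample of option 1 is a failure. The estimates are then $2Q(t)$ and $Q(t)$ forever, for any window size, and the queue grows linearly. This is the type of lock-in described in [2], [5]. By Theorem 1(a), stale values make the same system mean rate stable.

*Remark 3 (The sign condition is needed):* Take a queue with no arrivals and unit service, and fix $q\in(0,1)$. Option 2 costs $0$. Option 1 costs $1$ with probability $1-q$, and $-(2-q)/q$ otherwise, so $f^*=-1$. With probability $1-q$, option 1 is never used after slot $0$. Hence $\liminf_t f(\overline x(t))\ge-q$, and $f^+$ cannot be replaced by $f^*$ in Theorem 1(b).

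### C. Analysis of the Greedy Algorithm

An individual estimate $\tilde e_k(t)$ need not be close to $e_k(V(t),\Theta(t))$. We therefore work with the *ceiling*
$$H(t)=\max_k\tilde e_k(t).$$
The first lemma shows that the ceiling controls the accumulated drift plus penalty on every sample path.

**Lemma 2.** $H(t)$ is non-negative and non-decreasing. For all $t\ge1$,
$$\sum_{\tau<t}y(\tau)\le\sum_{\tau<t}H(\tau)+KW(t)H(t),\tag{9}$$
$$\sum_{\tau<t}\frac{y(\tau)}{V(\tau)}\le\sum_{\tau<t}\frac{H(\tau)}{V(\tau)}+\frac{2KW(t)H(t)}{V(t)}+K\sum_{\tau=1}^{t-1}\frac{W(\tau)H(\tau)}{\tau V(\tau)}.\tag{10}$$

*Proof:* Only a smallest estimate changes on each slot. Hence neither the largest nor the second smallest estimate can decrease, and both start at $0$. Let $m(t)=\min_k\tilde e_k(t)$ and $\Gamma(t)=\sum_k\tilde e_k(t)$. At most one estimate is negative, so
$$m(t)\le\Gamma(t)\le KH(t).$$

By (8), $y(\tau)=m(\tau)+W(\tau)[\Gamma(\tau+1)-\Gamma(\tau)]$. Let $v$ be either the constant $1$ or the function $V$. Put $w=W/v$ and $\Delta w(\tau)=w(\tau)-w(\tau-1)$. Summation by parts gives
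$$\sum_{\tau<t}\frac{y(\tau)}{v(\tau)}=w(t-1)\Gamma(t)+\sum_{\tau=1}^{t-1}\Big[\frac{m(\tau)}{v(\tau)}-\Delta w(\tau)\Gamma(\tau)\Big].$$

We always have $\Delta w(\tau)\le[W(\tau)-W(\tau-1)]/v(\tau)\le1/v(\tau)$. So if $\Delta w(\tau)\ge0$, the bracket is at most $[1/v(\tau)-\Delta w(\tau)]m(\tau)\le H(\tau)/v(\tau)$.

If $\Delta w(\tau)<0$, then $v=V$ and
$$|\Delta w(\tau)|\le w(\tau)\Big[\frac{V(\tau)}{V(\tau-1)}-1\Big]\le \frac{w(\tau)}{\tau}.$$
The bracket is then at most $H(\tau)/v(\tau)+Kw(\tau)H(\tau)/\tau$. Finally, bound the boundary term using $\Gamma(t)\le KH(t)$ and $V(t)\le2V(t-1)$. ∎

The second lemma bounds the ceiling. Define
$$G(t)=\frac{t+1}{W(t)},\qquad z(t)=2\log(t+1).$$

**Lemma 3 (The Ceiling Bound).** Under Assumption 1 there is a constant $c_0$, depending only on $D,\epsilon,\beta_1$, such that for all $t\ge1$ and $\alpha\in(0,1]$,
$$\mathbb E\,H(t)\le\max_{0\le s\le t}\Big\{(f^++\alpha)V(s)+\frac{c_0z(t)}{\alpha^2}[G(t)-G(s)]\Big\}+\frac{c_0z(t)G(t)}{\alpha}.\tag{11}$$

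*Proof:* See Appendix A. ∎

The idea is that the ceiling can rise substantially only if *every* estimate is pushed up. While the weights change little, (5) supplies one option whose mean value stays below $(f^++\alpha)V$. The estimate of that option resists being pushed up, no matter when the algorithm samples it.

## IV. Conclusion

Stale max-weight values can take the place of exploration. Under slackness and with non-negative optimal cost, the greedy rule solves the 2-stage problem for all unknown distributions exactly when $\beta_1+\beta_2>1$. Our proof uses the recursion (8), in which a sample below the current estimate always lowers it. The rectangular window of [1] lacks this property, because it also discards an old sample. Whether the same threshold holds for that window remains open.

## Appendix A — Proof of Lemma 3

Fix $t\ge1$ and $\alpha\in(0,1]$, and write $z=z(t)\ge1$. Define
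$$\eta=\frac{\epsilon}{4D},\qquad\kappa=\frac{\eta}{2D^2},\qquad S(\tau)=V(\tau)+\|\Theta(\tau)\|.$$
Then $|y(\tau)|\le DS(\tau)$ and $S(\tau)\le2D(\tau+1)$.

*Step 1: Frames.* For the analysis only, define random times by $t_0=0$ and
$$t_{i+1}=t_i+\lceil\kappa\alpha S_i\rceil,\qquad S_i=S(t_i).$$
Frame $i$ consists of the slots $t_i\le\tau<t_{i+1}$. On these slots $\tau-t_i<\kappa\alpha S_i\le t_i+1$. Per slot, $V$ changes by at most $1$ and $\Theta$ by at most $D$. Thus, throughout the frame,
$$S(\tau)\le2S_i,\qquad W(t_i)\le W(\tau)\le2W(t_i).\tag{12}$$

Let $k_i$ minimize $e_k(V(t_i),\Theta(t_i))$, and let $\phi_i=(f^++\alpha)V(t_i)$. Average the two bounds in (5), with weight $\alpha/(2D)$ on the second:
$$e_{k_i}(V(t_i),\Theta(t_i))\le\Big(f^++\frac\alpha2\Big)V(t_i)-2\eta\alpha\|\Theta(t_i)\|\le\phi_i-2\eta\alpha S_i.$$
By the Lipschitz property, $e_{k_i}$ changes by at most $D(1+D)\kappa\alpha S_i\le\eta\alpha S_i$ during the frame. Therefore, on every slot of frame $i$,
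$$e_{k_i}(V(\tau),\Theta(\tau))\le\phi_i-\eta\alpha S_i.\tag{13}$$

*Step 2: A supermartingale.* For $\tau$ in frame $i$, let
$$d(\tau)=1\{k(\tau)=k_i\}\,\frac{y(\tau)-\phi_i}{W(\tau)},\qquad\zeta_i=\frac{\kappa\alpha W(t_i)}{S_i}.$$
The past determines $k(\tau)$. Suppose that $k(\tau)=k_i$, and put $u=\zeta_i/W(\tau)\le\kappa\alpha/S_i$. Since $|y(\tau)|\le2DS_i$, Hoeffding's lemma and (13) give
$$\mathbb E\{e^{\zeta_id(\tau)}\mid\text{past}\}\le\exp(-u\eta\alpha S_i+2u^2D^2S_i^2)\le1.$$
If $k(\tau)\ne k_i$, this conditional expectation equals $1$.

Fix a deterministic slot $s<t$. The frame $i$ that contains $s$, and all its parameters, are known at the start of slot $s$. By the maximal inequality for non-negative supermartingales, with probability at least $1-e^{-z}$,
$$\sum_{\tau=s}^{s'-1}d(\tau)\le\frac z{\zeta_i}\quad\text{for all }s<s'\le t_{i+1}.\tag{14}$$
Let $\mathcal E$ be the event that (14) holds for every $s<t$. Its complement has probability at most $te^{-z}\le1/(t+1)$.

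*Step 3: The rise in one frame.* Work on $\mathcal E$, and let $H_i=\max[H(t_i),\phi_i]$. We claim that
$$\tilde e_{k_i}(s')\le H_i+z/\zeta_i\quad\text{for }t_i\le s'\le\min[t_{i+1},t].\tag{15}$$

Let $s$ be the last time in $[t_i,s']$ at which $\tilde e_{k_i}(s)\le H_i$. It exists because $t_i$ qualifies. If $s=s'$ there is nothing to prove. Otherwise option $k_i$ is used on slot $s$, and (8) gives $\tilde e_{k_i}(s+1)\le H_i+d(s)$. On each later slot $\tau<s'$ the estimate exceeds $H_i\ge\phi_i$, so its increment is at most $d(\tau)$. Now (14) proves (15).

On any slot of the frame, the estimate being updated is at most $\tilde e_{k_i}$, since it is the smallest. By (8), (12) and (15), its new value is at most $H_i+z/\zeta_i+2DS_i/W(t_i)$. Since $2D\le z/(\kappa\alpha)$, we conclude that
$$H(\min[t_{i+1},t])\le\max[H(t_i),\phi_i]+\rho_i,\qquad\rho_i=\frac{2zS_i}{\kappa\alpha W(t_i)}.\tag{16}$$

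*Step 4: Summing over frames.* Let $j$ satisfy $t_j<t\le t_{j+1}$. Iterating (16) from $H(0)=0$ gives
$$H(t)\le\max_{0\le i\le j}[\phi_i+\rho_i+\cdots+\rho_j].$$
For the last frame, $S_j\le2D(t_j+1)$ gives $\rho_j\le4DzG(t)/(\kappa\alpha)$. For a completed frame, $S_i\le(t_{i+1}-t_i)/(\kappa\alpha)$. Using (12),
$$\rho_i+\cdots+\rho_{j-1}\le\frac{4z}{\kappa^2\alpha^2}\sum_{\tau=t_i}^{t-1}\frac1{W(\tau)}\le\frac{8z\,[G(t)-G(t_i)]}{\kappa^2\alpha^2(1-\beta_1)}.$$
The backlog has cancelled: a larger backlog permits a larger rise, but also makes the frame longer.

Thus on $\mathcal E$ the ceiling obeys a deterministic bound of the form (11). We always have $H(t)\le2D^2(t+1)$, so the complement of $\mathcal E$ adds at most $2D^2$ to the expectation. This is absorbed in the last term of (11). ∎

## Appendix B — Proof of Theorem 1

The letter $c$ denotes constants that may change from line to line. They depend only on $K,D,\epsilon,\beta_1,\beta_2$, and in part (c) also on $f_0$. By (2),
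$$\tfrac12\|\Theta(\tau+1)\|^2-\tfrac12\|\Theta(\tau)\|^2+V(\tau)p(\tau)\le D^2+y(\tau).\tag{17}$$
Summing and applying (9) gives
$$\tfrac12\mathbb E\|\Theta(t)\|^2\le D^2t+\sum_{\tau<t}\mathbb E\{H(\tau)-V(\tau)p(\tau)\}+KW(t)\,\mathbb E\,H(t).\tag{18}$$

*Proof of (a):* Lemma 3 with $\alpha=1$ gives $\mathbb E\,H(t)\le c[V(t)+z(t)G(t)]$. Since $H$ is non-decreasing, (18) gives
$$\mathbb E\|\Theta(t)\|^2\le ct[V(t)+z(t)G(t)]=o(t^2).$$
Hence $\mathbb E\|\Theta(t)\|/t\to0$, and the constraints follow from (4). ∎

*Proof of (b):* Define
$$\delta(t)=\frac{z(t)G(t)}{V(t)}=\frac{2\log(t+1)}{(t+1)^{\beta_1+\beta_2-1}}.$$
This is bounded and tends to $0$. The bound in part (a) therefore gives $\mathbb E\,H(t)\le cV(t)$. For large $t$, Lemma 3 with $\alpha=\delta(t)^{1/3}$ gives
$$\mathbb E\,H(t)/V(t)\le f^++c\,\delta(t)^{1/3}.$$

Divide (17) by $V(\tau)$ and sum over $\tau<t$, as in [1]. The quadratic terms have a non-negative sum, because $\Theta(0)=0$ and $1/V$ is decreasing. Using (10) and $\sum_{\tau=1}^{t-1}W(\tau)/\tau\le cW(t)$, we obtain
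$$\frac1t\sum_{\tau<t}\mathbb E\,p(\tau)\le\frac1t\sum_{\tau<t}\frac{D^2+\mathbb E\,H(\tau)}{V(\tau)}+\frac{cW(t)}t.\tag{19}$$
The right side has limit superior at most $f^+$. The first claim follows from (4) and part (a). The second then follows from (7). ∎

*Proof of (c):* Let $\nu=V(s)/V(t)$ for $s\le t$. Since $1-\beta_1<\beta_2$, we have $G(t)-G(s)\le(1-\nu)G(t)$. The maximum in (11) is therefore at most
$$V(t)\max\{f^*+\alpha,\ c_0\delta(t)/\alpha^2\}.$$
Take $\alpha=\sqrt{c_0\delta(t)/f_0}$ if this is at most $1$. Otherwise $\delta(t)$ is bounded below by a constant, and we use $\mathbb E\,H(t)\le cV(t)$. In both cases,
$$\mathbb E\,H(t)\le\big[f^*+c\sqrt{\delta(t)}\big]V(t).\tag{20}$$

We next bound the backlog by a Lagrange multiplier argument of the type used in [14]. Fix $t$, and let $R=\max_{s\le t}(\mathbb E\|\Theta(s)\|^2)^{1/2}$. By (6), (3) and summation by parts, for each $s\le t$,
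$$\sum_{\tau<s}V(\tau)[f^*-\mathbb E\,p(\tau)]\le\sum_{\tau<s}V(\tau)\,\mathbb E\langle\lambda^*,\Theta(\tau+1)-\Theta(\tau)\rangle\le2V(t)\|\lambda^*\|R.$$

Insert this and (20) into (18) at time $s$. The function $V\sqrt\delta=\sqrt{zGV}$ is increasing, and it is at least $1$ from time $1$ on. Maximizing over $s\le t$ gives
$$R^2\le cV(t)\big[t\sqrt{\delta(t)}+W(t)+R\big].$$
It follows that
$$\frac Rt\le c\Big[\sqrt{\delta(t)}+\frac{W(t)}t+\frac{V(t)}t\Big].\tag{21}$$

Finally, the averages of $\sqrt{\delta(\tau)}$ and of $1/V(\tau)$ over $\tau<t$ are both at most $c\sqrt{\delta(t)}$. By (4) and (19)–(21), the difference $f(\overline x(t))-f^*$ is at most a constant times the bracket in (21). By (7), so is its negative. That bracket is at most $c\,t^{-r}\sqrt{\log(t+1)}$. ∎

## Appendix C — Proof of Theorem 2

For $0<\xi\le1/200$, consider the following system.

- Option 1 adds one packet, serves none, and costs $\omega$. Here $\omega$ equals $3$ or $4$ with probability $(1-\xi)/7$ each, and equals $0$ otherwise. Its mean is $1-\xi$.
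- Option 2 adds no packet, serves one, and costs $1$.

Stability allows option 1 on at most half of the slots. Thus $f^*=1-\xi/2$, and the system is in $\mathcal S$. Let $N_k(t)$ count the uses of option $k$ before slot $t$. Then
$$f(\overline x(t))-f^*=\xi\Big[\frac12-\frac{\mathbb E\,N_1(t)}t\Big].\tag{22}$$

**Lemma 4.** There is a constant $c_1$, depending only on $\beta_1,\beta_2$, such that for all $t\ge1$ and $0<\xi\le1/200$,
$$\mathbb E\,N_1(t)\le c_1\big[\xi^2V(t)W(t)+W(t)/\xi+V(t)\big].$$

*Proof:* The recorded value is $V(\tau)\omega+Q(\tau)$ under option 1 and $V(\tau)-Q(\tau)$ under option 2. Thus $\tilde e_1(\tau)\ge0$ and $\tilde e_2(\tau)\le V(\tau)$ at all times. Whenever option 1 is used,
$$0\le\tilde e_1(\tau)\le\tilde e_2(\tau)=H(\tau)\le V(\tau).\tag{23}$$

A *run* is a maximal sequence of consecutive uses of option 1. Fix $n\ge1$ and consider the block of slots $n\le\tau<2n$. Write $\bar V=V(2n)$ and $\bar W=W(2n)$. In the block, $V(\tau)\in[\bar V/2,\bar V]$ and $W(\tau)\in[\bar W/2,\bar W]$.

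*Step 1: There are few runs.* Let $\mathcal A_\tau$ be the event that $k(\tau)=1$ and the outcome $\omega(\tau)=4$ would end the run. It is determined by the past, and a run can end on slot $\tau$ only if it occurs. We claim that on $\mathcal A_\tau$, with conditional probability at least $1/64$,
$$H(\tau+2)\ge H(\tau)+\frac{V(\tau)}{W(\tau+1)}\ge H(\tau)+\frac{\bar V}{2\bar W}.\tag{24}$$

The outcomes $3$ and $4$ each have probability at least $1/8$. If the outcome $3$ would also end the run, then the outcome $4$ overshoots $H(\tau)$ by more than $V(\tau)/W(\tau)$, which gives (24).

Otherwise, the outcome $3$ continues the run and leaves $\tilde e_1$ within $V(\tau)/W(\tau)$ of $H(\tau)$. By (23), an outcome $4$ on the next slot then adds at least $3V(\tau)/W(\tau+1)$. Since $W(\tau+1)\le2W(\tau)$, we again get (24). This proves the claim.

The ceiling is non-decreasing, and by (23) it lies in $[0,\bar V]$ whenever option 1 is used in the block. Hence at most $2\bar W+1$ slots of each parity satisfy both $k(\tau)=1$ and (24). The expected number of runs that end in the block is therefore at most $64(4\bar W+2)$. The number that start in the block exceeds the number that end there by at most one.

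*Step 2: Runs are short on average.* Condition on the past, and suppose that a run starts on slot $s$ of the block. Option 2 was used on slot $s-1$, so (8) gives
$$\tilde e_2(s)-\tilde e_1(s)\le\frac{V(s-1)}{W(s-1)}\le\frac{3\bar V}{\bar W}.$$
Measure this gap in units of $\bar V/\bar W$. On slot $s+j$ of the run we have $Q(s+j)\ge j$. By (23), while the run stays in the block, the gap decreases on that slot by at least
$$u_j\Big(\omega_j-1+\frac j{\bar V}\Big),\qquad u_j=\frac{V(s+j)\,\bar W}{W(s+j)\,\bar V}\in[1/2,2].$$
Here the $\omega_j$ are the successive i.i.d. outcomes of option 1. Set $u_j=1$ beyond the block, let $J=\lceil2\xi\bar V\rceil$, and define
$$X_0=3,\qquad X_{j+1}=X_j-u_j\big(\omega_j-1+2\xi\,1\{j\ge J\}\big).$$
This walk dominates the gap. The run therefore has at most $T=\min\{j:X_j<0\}$ slots in the block.

For $j<J$, the increments of $X$ lie in $[-6,2]$, have mean in $[0,2\xi]$, and have square at least $1/4$. Let $B=1/(16\xi)-8\ge3$. Let $T_0$ be the smaller of $J$ and the first exit time of $X$ from $[0,B]$. Up to time $T_0$, the process $Y_j=X_j+6$ stays in $[0,1/(16\xi)]$. Optional stopping for $Y^2$ and $Y$ gives
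$$\frac{\mathbb E\,T_0}4\le\mathbb E\,Y_{T_0}^2\le\frac{\mathbb E\,Y_{T_0}}{16\xi}\le\frac{9+2\xi\,\mathbb E\,T_0}{16\xi}.$$
Thus $\mathbb E\,T_0\le9/(2\xi)$ and $\mathbb E\,Y_{T_0}\le18$. Markov's inequality gives $\Pr[X_{T_0}>B]\le18/(B+6)\le576\xi$. Therefore
$$\mathbb E\min[T,J]\le\frac9{2\xi}+576\,\xi J.$$

For $j\ge J$, the increments are at least $-8$ and have mean at most $-\xi/2$. Optional stopping at $\min[T,i]$, followed by $i\to\infty$, gives
$$-8\le3+2\xi\,\mathbb E\min[T,J]-\frac\xi2\,\mathbb E\max[T-J,0].$$
Hence, for an absolute constant $c$,
$$\mathbb E\,T\le22/\xi+5\,\mathbb E\min[T,J]\le c\,(1/\xi+\xi^2\bar V).$$

*Step 3: Summing.* One run may already be in progress when the block begins. After $\lceil2\bar V\rceil$ further slots it has $Q\ge2\bar V$. From then on, each slot raises $\tilde e_1$ by at least $\bar V/\bar W$. By (23), this run has at most $2\bar V+\bar W+2$ slots in the block.

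Combining this with Steps 1 and 2, the expected number of uses of option 1 in the block is at most $c[\xi^2\bar V\bar W+\bar W/\xi+\bar V]$. Sum over $n=1,2,4,\ldots$ with $n<t$, and add slot $0$. Each of the three terms grows geometrically along these blocks, which proves the lemma. ∎

*Proof of Theorem 2(a):* If $\beta_1+\beta_2\le1$, Lemma 4 gives $\limsup_t\mathbb E\,N_1(t)/t\le c_1\xi^2$. Fix $\xi$ so small that $c_1\xi^2\le1/4$. By (22), $\liminf_t f(\overline x(t))\ge f^*+\xi/4$. ∎

*Proof of Theorem 2(b):* Let $t$ be large, and write $V=V(t)$ and $W=W(t)$. We treat the three terms in (1) in turn. Note that $V(\tau)\ge V/2$ for $\tau\ge t/2$.

*The term $V/t$.* Modify the system above so that option 1 always costs $0$. Then $f^*=1/2$ and the dynamics are deterministic. Suppose that $Q(s)\le V/8$ for all $s\le t$. Then $\tilde e_1\le V/8$ and $\tilde e_2\ge-V/8$ throughout.

Each use of option 2 in $[t/2,t)$ starts with $\tilde e_2\le V/8$ and records a value of at least $3V/8$. It therefore raises $\tilde e_2$ by at least $V/(4W)$, so there are at most $W+1$ such uses. This gives $Q(t)\ge\lfloor t/2\rfloor-2(W+1)>V/8$, a contradiction. Hence $\mathrm{Err}(t)\ge V/(8t)$.

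*The term $W/t$.* Take a queue with no arrivals and unit service, and let the options cost $1$ and $2$. Then $f^*=1$ and $\mathrm{Err}(t)=N_2(t)/t$. We may assume that $N_2(t)<t/4$.

Option 1 is then used at least $t/4-1\ge W+1$ times in $[t/2,t)$. Each use moves $\tilde e_1\ge0$ toward a value of at least $V/2$, with step size at least $1/W$. At the start of the last such use,
$$\tilde e_2\ge\tilde e_1\ge(1-e^{-1})V/2\ge V/4.$$

Let $s=\lfloor qt\rfloor$, where the constant $q\in(0,1/2)$ is small enough that $2V(s)\le V/8$ for large $t$. Then $\tilde e_2(s)\le V/8$, and each later use of option 2 adds at most $2V/W(s)$. So $N_2(t)\ge W(s)/16$, which is at least a constant times $W$.

*The term $\sqrt{t/(VW)}$.* Take $\xi=\sqrt{t/(12c_1VW)}$, which is at most $1/200$ for large $t$. If $\xi<12c_1W/t$, the previous system already has error at least a constant times $\xi$. Otherwise, each of the three terms in Lemma 4 contributes at most $t/12$ for large $t$. Then (22) gives $\mathrm{Err}(t)\ge\xi/4$.

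The largest of the three terms has order $t^{-r}$. ∎

## References

[1] M. J. Neely, "Max weight learning algorithms with application to scheduling in unknown environments," arXiv:0902.0630, 2009.

[2] Z. Yang, R. Srikant, and L. Ying, "Learning while scheduling in multi-server systems with unknown statistics: MaxWeight with discounted UCB," arXiv:2209.01126.

[3] D. Freund, T. Lykouris, and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817.

[4] J. Huang, L. Golubchik, and L. Huang, "Queue scheduling with adversarial bandit learning," arXiv:2303.01745.

[5] S. Krishnasamy, A. Arapostathis, R. Johari, and S. Shakkottai, "On learning the $c\mu$ rule in single and parallel server networks," arXiv:1802.06723.

[6] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Management Science*, vol. 67, 2021.

[7] A. Slivkins, Y. Xu, and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure," arXiv:2503.04010.

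[8] R. Sarin and F. Vahid, "Payoff assessments without probabilities: A simple dynamic model of choice," *Games and Economic Behavior*, vol. 28, 1999.

[9] J. Denrell and J. G. March, "Adaptation as information restriction: The hot stove effect," *Organization Science*, vol. 12, 2001.

[10] A. Vostroknutov, "Non-probabilistic decision making with memory constraints," *Economics Letters*, vol. 117, pp. 303–305, 2012.

[11] I. Gilboa and D. Schmeidler, "Case-based optimization," *Games and Economic Behavior*, vol. 15, pp. 1–26, 1996.

[12] R. S. Sutton, "Integrated architectures for learning, planning, and reacting based on approximating dynamic programming," *Proc. International Conference on Machine Learning*, 1990.

[13] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," *Proc. ACM Conference on Economics and Computation*, 2014.

[14] M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791, 2014.
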